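# Sparse Matrix Multiplication with Perfect Privacy at Almost the Non-Private Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chief that outsources the product of two private sparse matrices to workers, up to $z$ of which collude. Known coded schemes for this problem either assign dense tasks or leak information. We show that, with enough workers, neither is necessary.

Fix a finite field and $z$, and suppose that the factors and the product obey public bounds, summing to $s$, on their numbers of non-zero entries. We construct one-round schemes that are perfectly private, tolerate stragglers, and err with probability at most $1/s$. The chief runs in time $\Lambda s$ and each worker in time $\Lambda(s+T)$, where $T$ is the worst-case time of *any* non-private algorithm for the same bounds. The overhead is $\Lambda=O(s^\varepsilon)$ with a constant number of workers, exponential in $1/\varepsilon$, and $\Lambda=s^{o(1)}$ with $s^{o(1)}$ workers.

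The main tool is a multiplicative secret sharing scheme whose shares have more rows than the secret and can be made exactly i.i.d. sparse. It also shows that, over a fixed finite field and up to a subpolynomial factor, multiplying i.i.d. sparse matrices is as hard as multiplying worst-case sparse matrices. Finally, we prove that i.i.d. shares with linear reconstruction, polynomially small density and subpolynomial enlargement require an unbounded number of workers.

## I. Introduction

Large data matrices are often sparse, and the cost of multiplying them is then governed by their non-zero entries. This advantage is lost when the product is outsourced privately in the usual way. A uniform mask turns every zero into a random symbol, so the workers receive dense matrices.

Xhemrishi, Bitar and Wachter-Zeh [1] asked whether sparsity and information-theoretic privacy can coexist in the chief/worker setting. They drew the mask dependently on the data and obtained sparse tasks at the price of a positive leakage. Later work treated two private factors and determined the least leakage of such entry-wise masks [2], [3].

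Sparse tasks are wanted because they are fast. The underlying question is therefore whether perfect privacy makes a sparse product more expensive. We show that, given enough workers, it does not change the exponent of the running time. Instead of masking the zeros, we move each non-zero entry to a uniformly random row of a taller matrix. The rows seen by different workers lie on a random low-degree curve, and the chief undoes the move *after* the workers have multiplied.

*Related work:* Secure coded computing, e.g., [4], is perfectly private but assigns dense tasks. The sparse schemes of [1]–[3], [5] leak information. The trade-off proved in [2] concerns entry-wise masks with the shape of the input, so our results do not contradict it. Damie et al. [6] multiply secret-shared sparse matrices at nearly the cost of the column-by-row method. Their servers interact, and their communication grows with the number of scalar products. Our workers do not interact and may use any algorithm, including those based on fast matrix multiplication [7].

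Our ingredients have well-known sources. Hiding a point on a random curve is due to Beaver and Feigenbaum [8] and underlies the local decoding of Reed–Muller codes. Using derivatives to reduce the number of servers is due to Woodruff and Yekhanin [9]. Such tools give private reads from a public database in sublinear time; see [10], [11] and the references there. Private writing goes back to [12], and [13] gives short information-theoretic shares of sparse vectors. Hashing a sparse product into small dense ones appears in [14], [15], [7]. Our step is to use local decoding for writing, on both factors at once, so that a worker's task is again an ordinary sparse product.

Worst-case to average-case reductions are known for dense matrix multiplication, even with small success probability [16]–[18]. For counting cliques in sparse random graphs, the reduction of [19] loses a power of the inverse density. We know of no earlier reduction for sparse matrix multiplication that avoids such a loss.

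*Contributions and organization:* Section II gives the model. Section III constructs sparse, perfectly private, multiplicative shares. Section IV proves the main result, Theorem 1: for a fixed field, fixed $z$ and public sparsity bounds, sufficiently many workers multiply privately at almost the non-private cost. Section V gives the average-case reduction (Theorem 2) and the lower bound for i.i.d. shares with linear reconstruction (Theorem 3). The results are asymptotic, and the constants are large.

For example, let $\mathbf A$ be $n\times n^2$ with $n^{1/4}$ non-zero entries per column, and let $\mathbf B=\mathbf A^{\mathsf T}$. A dense share has $n^3$ entries. In our scheme the chief takes time $n^{2.25+o(1)}$, and all workers together take time $n^{2.5+o(1)}$.

## II. Preliminaries

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\mathbf e_i$ is a unit vector. The weight $\mathrm{wt}(\cdot)$ counts non-zero entries. Matrices are stored as lists of their non-zero entries. Time is measured on a word RAM that samples exactly from the elementary distributions we use. Logarithms are binary, $\tilde O$ hides factors polylogarithmic in $s$, and size parameters are assumed sufficiently large.

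**Definition 1.** A matrix has distribution $\mathcal D(a,c,p)$ if it lies in $\mathbb F_q^{a\times c}$ and its entries are independent, each being zero with probability $1-p$ and otherwise uniform on $\mathbb F_q^*$.

This is the model of [1] with sparsity level $1-p$.

*System model:* The chief owns matrices $\mathbf A,\mathbf B$ over $\mathbb F_q$ and wants $\mathbf{AB}$. Positive integers $s_{\rm in},s_{\rm out},f$ are public. The input is *admissible* if

$$\mathrm{wt}(\mathbf A),\ \mathrm{wt}(\mathbf B)\le s_{\rm in},\qquad \mathrm{wt}(\mathbf{AB})\le s_{\rm out},\qquad \sum_j\mathrm{wt}(\mathbf A_{:,j})\,\mathrm{wt}(\mathbf B_{j,:})\le f .$$

The last sum counts the scalar products of the column-by-row method. One may always take $f=s_{\rm in}^2$. Put $s=s_{\rm in}+s_{\rm out}$. The chief sends tasks to $N$ honest but curious workers, each of which replies once. We require:

1. *Perfect privacy:* The joint distribution of the tasks of any $z$ workers is the same for all admissible inputs. Thus positions and values are both hidden, and the leakage in the sense of [1] is zero under every prior on admissible inputs.
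2. *Straggler tolerance:* The chief decodes from the replies of any $N-\sigma$ workers.

Let $T=T(s_{\rm in},s_{\rm out})$ be the running time of an arbitrary non-private algorithm that multiplies every pair obeying the bounds $s_{\rm in},s_{\rm out}$. It may be randomized, with error probability at most $1/3$.

## III. Trading Dimension for Sparsity

Let $\mathbb K$ be an extension of $\mathbb F_q$ with $Q$ elements, and let $\theta_1,\dots,\theta_{Q-1}$ be its non-zero elements. Fix $d\ge1$ and $\mathcal H\subseteq\mathbb K$ of size $h\ge2$. We index the rows of $\mathbf A\in\mathbb F_q^{h^d\times c}$ by $\mathcal H^d$. For $i\in\mathcal H^d$, let $\chi_i$ be the $d$-variate polynomial of individual degrees less than $h$ that equals $1$ at $i$ and $0$ elsewhere on $\mathcal H^d$.

Define a public matrix $\mathbf G$, with columns indexed by $\mathbb K\times\mathbb K^d$, by

$$\mathbf G_{i,(w,P)}=w\,\chi_i(P).$$

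It is the Kronecker product of one $1\times Q$ matrix and $d$ matrices of size $h\times Q$. Applying the factors in turn multiplies $\mathbf G$ by a vector with $O(dh)$ field operations per input coordinate.

*Sharing along curves:* Let $N<Q$, and let *counts* $k_j\ge\mathrm{wt}(\mathbf A_{:,j})$ be given. Write column $j$ as a sum of exactly $k_j$ *tokens* $v\mathbf e_i$, using $v=0$ for padding. For each token, draw independent uniform $\mathbf r_1,\dots,\mathbf r_z\in\mathbb K^{d+1}$ and put

$$\gamma(x)=(v,i)+\mathbf r_1x+\dots+\mathbf r_zx^z .$$

The share $\tilde{\mathbf A}_t\in\mathbb F_q^{Q^{d+1}\times c}$ of worker $t$ starts at zero. For each token of column $j$, write $\gamma(\theta_t)=(w,P)$, draw a fresh uniform $u\in\mathbb F_q^*$, and add $u$ to the entry in row $(w/u,P)$ and column $j$.

**Lemma 1.** *For fixed counts:*

1. *There is a matrix polynomial $\mathbf F$ of degree at most $zdh$ with $\mathbf F(0)=\mathbf A$ and $\mathbf F(\theta_t)=\mathbf G\tilde{\mathbf A}_t$ for all $t\in[N]$.*
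2. *Any $z$ shares are mutually independent. In each share the columns are independent, and column $j$ is a sum of $k_j$ independent uniform vectors of weight one.*

*Proof.* A token contributes the vector $u\,(w/u)\,(\chi_{i'}(P))_{i'}=(w\chi_{i'}(P))_{i'}$ to its column of $\mathbf G\tilde{\mathbf A}_t$. Substituting $(w,P)=\gamma(x)$ gives a polynomial in $x$ of degree at most $z+zd(h-1)\le zdh$. Its value at $0$ is $v\mathbf e_i$. Summing over the tokens proves the first claim.

The values of $\gamma$ at $z$ distinct non-zero points are independent and uniform, as in Shamir's scheme [20]. The map $(w,P,u)\mapsto(w/u,P,u)$ is a bijection. Hence, for any $z$ workers, all chosen rows and all added symbols are independent and uniform. ∎

Share $\mathbf B^{\mathsf T}$ in the same way, with parameter $d'$, public matrix $\mathbf G'$ and fresh randomness. Transposing gives shares $\tilde{\mathbf B}_t$ of $\mathbf B$. The inner index is left untouched, which has the following consequence.

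**Observation 1.** *The matrices $\mathbf G(\tilde{\mathbf A}_t\tilde{\mathbf B}_t)\mathbf G'^{\mathsf T}$ are the values at $\theta_t$ of a polynomial of degree at most $zh(d+d')$ whose value at $0$ is $\mathbf{AB}$. Any $zh(d+d')+1$ of the products $\tilde{\mathbf A}_t\tilde{\mathbf B}_t$ therefore determine $\mathbf{AB}$.*

Random counts give the shares exactly the distribution of Definition 1. Draw the $k_j$ independently from a Poisson distribution of mean $\mu$, using the same counts for all workers. If a column has more than $k_j$ non-zero entries, the excess is dropped.

**Lemma 2.** *With these counts, the joint distribution of any $z$ shares does not depend on $\mathbf A$. Each share has distribution $\mathcal D(Q^{d+1},c,p(\lambda))$, where $\lambda=\mu/Q^{d+1}$ and*

$$p(\lambda)=\Big(1-\frac1q\Big)\Big(1-e^{-\lambda q/(q-1)}\Big),\qquad \lambda e^{-\lambda}\le p(\lambda)\le\lambda .$$

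*If all columns of $\mathbf A$ have weight at most $\mu/2$, the probability that any entry is dropped is at most $c\,e^{-\mu/8}$.*

*Proof.* The counts are independent of $\mathbf A$, so the first claim follows from Lemma 1.

By Poisson splitting, the entries of a share are independent. Each is a sum of a Poisson($\lambda$) number of independent uniform elements of $\mathbb F_q^*$. Its distribution is invariant under multiplication by $\mathbb F_q^*$, and every non-trivial additive character has mean $e^{-\lambda q/(q-1)}$. Fourier inversion gives $p(\lambda)$. The sum is non-zero when it has one term and zero when it has none, which gives the two inequalities.

The last claim follows from the Chernoff bound $\Pr[k_j\le\mu/2]\le e^{-\mu/8}$. ∎

The number of workers in Observation 1 grows with $d$. Derivatives remove this dependence, at the price of heavier shares.

**Lemma 3.** *Let $h\ge2z+1+\sigma$ and $Q>zh$. Let $\mathbf A\in\mathbb F_q^{h^d\times c}$ have column weights at most $k$, and let $\mathbf B\in\mathbb F_q^{c\times h^{d'}}$ have row weights at most $k'$. There is a zero-error scheme with $N=z^2h^2(2z+1+\sigma)$ workers that tolerates $\sigma$ stragglers and in which the joint distribution of any $z$ tasks does not depend on $(\mathbf A,\mathbf B)$.*

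*Each task is one product over $\mathbb K$. Its left factor has at most $(4Q)^d$ rows and column weights at most $4^dk$. Its right factor has at most $(4Q)^{d'}$ columns and row weights at most $4^{d'}k'$.*

*Proof.* Put $M=zh$ and $\mathcal V=\{\nu\in\mathbb Z_{\ge0}^d:\sum_l\nu_l<d\}$, so $|\mathcal V|=\binom{2d-1}{d}\le4^d$. Define Hasse derivatives by $\chi(P+Y)=\sum_\nu\chi^{(\nu)}(P)Y^\nu$. Put

$$\hat{\mathbf G}_{i,(P,\nu)}=\chi_i^{(\nu)}(P),\qquad P\in\mathbb K^d,\ \nu\in\mathcal V.$$

For each $\nu$, the corresponding block is a Kronecker product. So $\hat{\mathbf G}$ can also be applied with $O(dh)$ operations per input coordinate.

Write each column of $\mathbf A$ as a sum of $k$ tokens. For a token $v\mathbf e_i$, draw a uniform curve $\gamma\in\mathbb K[x]^d$ of degree at most $z$ with $\gamma(0)=i$.

A polynomial $\varphi$ of degree less than $Md$ is determined by its residues modulo $(x-\theta_t)^d$, $t\in[M]$. Hence there are constants $\xi_{t,e}$ such that every such $\varphi$ satisfies

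$$\varphi(0)=\sum_{t\in[M]}\sum_{e<d}\xi_{t,e}\,[y^e]\,\varphi(\theta_t+y),$$

where $[y^e]$ extracts a coefficient. Apply this to $\varphi=\chi_{i'}\circ\gamma$, whose degree is at most $zd(h-1)<Md$, and expand $\chi_{i'}$ at $\gamma(\theta_t)$. Since $y$ divides $\gamma(\theta_t+y)-\gamma(\theta_t)$, only $\nu\in\mathcal V$ contribute. We obtain

$$v\mathbf e_i=\sum_{t\in[M]}\sum_{\nu\in\mathcal V}w_{t,\nu}\,\hat{\mathbf G}\mathbf e_{(\gamma(\theta_t),\nu)},\qquad
w_{t,\nu}=v\sum_{e<d}\xi_{t,e}\,[y^e]\big(\gamma(\theta_t+y)-\gamma(\theta_t)\big)^\nu .$$

For each $w_{t,\nu}$, draw a fresh uniform polynomial $w_{t,\nu}(x)$ of degree at most $z$ with that constant term. Let column $j$ of $\mathbf W_t(x)$ be the sum of $w_{t,\nu}(x)\mathbf e_{(\gamma(\theta_t),\nu)}$ over $\nu\in\mathcal V$ and the tokens of column $j$. Then $\mathbf A=\hat{\mathbf G}\sum_t\mathbf W_t(0)$. Treat $\mathbf B^{\mathsf T}$ likewise and transpose, obtaining $\mathbf W'_{t'}(x)$. This gives

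$$\mathbf{AB}=\hat{\mathbf G}\Big(\sum_{t,t'\in[M]}\mathbf W_t(0)\mathbf W'_{t'}(0)\Big)\hat{\mathbf G}'^{\mathsf T}.\tag{1}$$

Worker $(t,t',l)\in[M]^2\times[2z+1+\sigma]$ multiplies $\mathbf W_t(\theta_l)$ by $\mathbf W'_{t'}(\theta_l)$. For every $(t,t')$, at least $2z+1$ workers reply. The polynomial $\mathbf W_t\mathbf W'_{t'}$ has degree at most $2z$, so the chief can interpolate every term of (1).

Any $z$ workers see a fixed function of at most $z$ values of each curve and at most $z$ values of each $w_{t,\nu}(x)$, all taken at non-zero points. The former values are independent and uniform. Given all the curves, so are the latter. The same holds, independently, for $\mathbf B$. ∎

## IV. Coded Computing with Sparse Tasks and Perfect Privacy

The cost of decoding in Section III is proportional to the *dimensions* of the product. Those constructions also need a public bound for each column of $\mathbf A$ and each row of $\mathbf B$. We now remove both restrictions without adding rounds.

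### A. Task creation and distribution

The chief deletes unused indices and pads with zeros, so that both matrices are $n\times n$ with $n=s_{\rm in}$. It keeps the relabelling to itself. The next lemma is a non-adaptive form of output compression [14], [15], [7].

**Lemma 4.** *One can sample $O(\log^3s)$ pairs $(\mathbf U,\mathbf V)\in\mathbb F_q^{a\times n}\times\mathbb F_q^{n\times b}$ such that:*

1. *The dimensions of each pair are fixed by $s_{\rm in},s_{\rm out}$ and satisfy $a,b\le8s_{\rm out}$ and $ab\le40s_{\rm out}$.*
2. *Columns of $\mathbf U$ and rows of $\mathbf V$ have weight at most one.*
3. *Any fixed $\mathbf C\in\mathbb F_q^{n\times n}$ of weight at most $s_{\rm out}$ can be recovered from the sketches $\mathbf{UCV}$, with error probability at most $s^{-2}$.*

*Sampling and recovery take $\tilde O(s)$ operations.*

*Proof.* Let $L$ be a sufficiently large constant multiple of $\lceil\log s\rceil$. There are stages $r=0,\dots,\lfloor\log s_{\rm out}\rfloor$, each of $L$ steps. In stage $r$, put $a=\lceil4s_{\rm out}/2^r\rceil$ and $b=2^{r+3}$.

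Every step uses fresh uniform maps $g:[n]\to[a]$ and $g':[n]\to[b]$. Position $(i,i')$ belongs to *bucket* $(g(i),g'(i'))$. For $\boldsymbol\alpha,\boldsymbol\alpha'\in\mathbb F_q^n$, summing $\alpha_i\alpha'_{i'}\mathbf C_{i,i'}$ over each bucket gives a sketch of the required form. The step uses the following pairs $(\boldsymbol\alpha,\boldsymbol\alpha')$:

- the pair $(\mathbf 1,\mathbf 1)$;
- the pairs $(\mathbf b_l,\mathbf 1)$ and $(\mathbf 1,\mathbf b_l)$ for each $l$, where $\mathbf b_l$ lists the $l$-th binary digits of the indices;
- $L$ fresh uniform pairs, called tests.

The decoder processes the steps in order. Let $\mathbf D$ be $\mathbf C$ minus the entries accepted in earlier steps. Its sketches are obtained by subtraction.

In each bucket where the first sketch has a value $v\ne0$, the decoder reads a candidate $(i,i')$ from the zero pattern of the digit sketches. It accepts the entry $v$ at $(i,i')$ if this position belongs to the bucket and every test has value $v\alpha_i\alpha'_{i'}$ there.

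If a bucket contains exactly one non-zero entry of $\mathbf D$, that entry is accepted. Otherwise the content of the bucket minus the candidate is a non-zero matrix, independent of the current tests. Each test then rejects with probability at least $(1-1/q)^2\ge1/4$. So a false acceptance has probability at most $(3/4)^L$ per bucket. Until one occurs, $\mathbf D$ is $\mathbf C$ with some entries set to zero.

We maintain the invariant that, when stage $r$ starts, all rows of $\mathbf C$ of weight less than $2^r$ have been recovered. It is trivial for $r=0$. It implies that $\mathbf D$ has at most $s_{\rm out}/2^r$ non-zero rows throughout stage $r$.

Consider a remaining entry in a row of $\mathbf C$ of weight less than $2^{r+1}$. It shares its bucket with another non-zero entry only if another non-zero row has the same value of $g$, or another non-zero entry of its row has the same value of $g'$. Each of these events has probability at most $1/4$ in a given step. The entry therefore survives the stage with probability at most $2^{-L}$.

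A union bound over buckets and entries bounds the probability of a false acceptance or a broken invariant by $s^{-2}$. Otherwise all rows are recovered after the last stage. Each step takes $\tilde O(s)$ operations. ∎

Next, the chief groups the inner indices. For each $j$ with $\mathbf A_{:,j}\ne0$ and $\mathbf B_{j,:}\ne0$, round the two weights up to powers of two, $k$ and $k'$. The true weights exceed $k/2$ and $k'/2$. So the class $(k,k')$ has at most

$$c=\big\lfloor\min\{2s_{\rm in}/k,\ 2s_{\rm in}/k',\ 4f/(kk')\}\big\rfloor$$

members. Pad every class, including the empty ones, to exactly this size with zero columns and rows. This gives $\mathbf{AB}=\sum_{k,k'}\mathbf A^{(k,k')}\mathbf B^{(k,k')}$ with $O(\log^2s)$ terms.

Call each pair $(\mathbf U\mathbf A^{(k,k')},\mathbf B^{(k,k')}\mathbf V)$ a *basic instance*. There are $O(\log^5s)$ of them. Each consists of an $a\times c$ matrix with column weights at most $k$ and a $c\times b$ matrix with row weights at most $k'$, where

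$$ab\le40s_{\rm out},\qquad ck,\ ck'\le2s_{\rm in},\qquad ckk'\le4f.\tag{2}$$

All these parameters depend only on the public bounds.

The chief pads each basic instance to $h^d$ rows and $h^{d'}$ columns, with $d,d'\ge1$ minimal. Thus $h^d\le ha$, $h^{d'}\le hb$, and $d,d'\le d_0:=\lceil\log_h(8s)\rceil$. It then shares every basic instance with fresh randomness, either by Lemma 3 or by Lemma 1 with the fixed counts $k,k'$. Each worker returns the products of its pairs of shares.

### B. Analysis of the scheme

**Theorem 1.** *The scheme is perfectly private against $z$ colluding workers, tolerates $\sigma$ stragglers, and outputs $\mathbf{AB}$ with probability at least $1-1/s$ on every admissible input. The chief runs in time $\Lambda s$, and each worker runs in time*

$$\Lambda\cdot\big(s+\min\{f,\ T(s_{\rm in},s_{\rm out})\}\big),$$

*with either of the following choices of parameters.*

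*(a) For fixed $q,z,\sigma$ and $\varepsilon>0$, one has $\Lambda=O(s^\varepsilon)$ and $N=z^2h^2(2z+1+\sigma)$, where $h=\max\{\lceil(4qz)^{5/\varepsilon}\rceil,\ 2z+1+\sigma\}$.*

*(b) For $q,z\le(\log s)^{O(1)}$, one has $N,\Lambda\le2^{O(\sqrt{\log s\,\log\log s})}$ and $\sigma=N/2$.*

*Proof.* In case (a), use Lemma 3, with $Q$ the least power of $q$ above $zh$. In case (b), use Lemma 1 with

$$h=\big\lceil2^{\sqrt{\log s\,\log\log s}}\big\rceil,\qquad R=2zhd_0+1,\qquad N=2R,$$

and $Q$ the least power of $q$ above $N$.

*Privacy:* Fix the input and the sketching matrices. The basic instances are shared independently. By Lemma 1 or Lemma 3, the view of $z$ workers in each instance has a distribution determined by public parameters. Their whole view thus has the same distribution for every admissible input.

*Sparsity:* We find $\beta$ such that sharing increases the outer dimensions $a,b$ and the weight bounds $k,k'$ by a factor of at most $\beta$.

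In case (a), $Q\le qzh$, so $(4Q)^d\le(4qz)^{d_0}ha$. We may take $\beta=h(4qz)^{d_0}$, which is $O(s^{\varepsilon/5})$ by the choice of $h$.

In case (b), the weight bounds do not increase, and $Q^{d+1}\le Q(Q/h)^{d_0}ha$. Here $Q/h=O(qzd_0)=(\log s)^{O(1)}$ and $d_0=O(\sqrt{\log s/\log\log s})$. We may take

$$\beta=Qh(Q/h)^{d_0}=2^{O(\sqrt{\log s\,\log\log s})}.$$

*Straggler tolerance and correctness:* By Lemma 3 or Observation 1, any $N-\sigma$ correct replies determine the product of every basic instance. Summing over the classes gives all sketches $\mathbf U(\mathbf{AB})\mathbf V$. Lemma 4 recovers $\mathbf{AB}$ except with probability $s^{-2}$.

*Time of a worker:* By (2), each factor of a task has weight at most $2\beta s_{\rm in}$. The product has $O(\beta^2s_{\rm out})$ positions, and the column-by-row method computes it in $O(\beta^2(s+f))$ operations.

Alternatively, split each factor into $O(\beta)$ summands of weight at most $s_{\rm in}$. Tile the product with $O(\beta^2)$ rectangles of area at most $s_{\rm out}$, using parts of single rows if rows are longer than $s_{\rm out}$ and groups of whole rows otherwise. This gives $O(\beta^4)$ instances obeying the bounds $s_{\rm in},s_{\rm out}$, each prepared in time $\tilde O(s)$. In case (a), expanding in a basis of $\mathbb K$ turns each into $O(1)$ such instances over $\mathbb F_q$.

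The worker solves these instances with the given algorithm. If it is randomized, taking the majority of $O(\log s)$ runs makes the total error probability over all workers at most $s^{-2}$. The time is $\tilde O(\beta^4(s+T))$.

*Time of the chief:* There are $\tilde O(s)$ tokens, and each is encoded in time $\tilde O(N\beta)$. Interpolation takes time $\tilde O(N\beta^2s)$. Applying the public matrices on both sides takes $\tilde O(h\beta^2s)$, and Lemma 4 takes $\tilde O(s)$.

Hence $\Lambda=\tilde O(Nh\beta^4)$ suffices, and this has the claimed size in both cases. ∎

**Remark 1.** Running the chief and all workers on one machine is an ordinary multiplication algorithm. Part (b), with $f=s_{\rm in}^2$, therefore shows that the total work of private and of non-private sparse multiplication have the same optimal exponent, whatever that exponent is.

**Remark 2.** Part (b) extends to integer matrices with $O(\log s)$-bit entries. Run the scheme independently modulo each of the first $O(\log s)$ primes and apply the Chinese remainder theorem. Reduction modulo a prime preserves admissibility.

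**Remark 3.** In the two-cluster model of [1], a partly trusted cluster of $N$ workers can run the scheme with zero leakage. Since the clusters do not communicate, the untrusted cluster may replace $z$ of those workers. We make no claim when $N$ is close to $z$.

## V. The Power and the Limits of I.I.D. Sparse Tasks

### A. Random sparse matrices are the hardest

The tasks of Lemma 2 look random whatever the input is. An algorithm that succeeds on some random inputs can thus play the workers, with its failures treated as stragglers. The use of degree-two curves for pairwise independence follows Gemmell and Sudan [21].

**Theorem 2.** *Fix $q$. Let $a,b,c\le n$, $0<p,p'\le1/4$ and $1/n\le\eta\le1$. Suppose that an algorithm runs in time $T_0$ and outputs $\mathbf{XY}$ with probability at least $\eta$ for independent $\mathbf X\sim\mathcal D(a,c,p)$ and $\mathbf Y\sim\mathcal D(c,b,p')$.*

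*Then every $\mathbf A\in\mathbb F_q^{a\times c}$ with column weights at most $pa$ and every $\mathbf B\in\mathbb F_q^{c\times b}$ with row weights at most $p'b$ can be multiplied, with error probability at most $n^{-2}$, in expected time*

$$\Lambda_\eta\,(T_0+ab+c+pac+p'bc),\qquad\Lambda_\eta=2^{O\left(\sqrt{\log n\,\log(\eta^{-1}\log n)}\right)}.$$

In particular, $\Lambda_\eta=n^{o(1)}$ whenever $\eta=n^{-o(1)}$, at every density.

*Proof.* Put $\ell=\log(\eta^{-1}\log n)$ and

$$z=2,\quad h=\big\lceil2^{\sqrt{\ell\log n}}\big\rceil,\quad d_0=\lceil\log_hn\rceil,\quad R=4hd_0+1,\quad N=\lceil4R/\eta\rceil .$$

Let $Q$ be the least power of $q$ above $N$. Then $Q/h=2^{O(\ell)}$ and $\ell\le2\log n$. So $Q$, $1/\eta$, $\log n$ and $(Q/h)^{d_0}$ are all bounded by an expression of the form $\Lambda_\eta$, which is itself $n^{O(1)}$.

If $pa<Q^2$ or $p'b<Q^2$, the column-by-row method meets the bound. Assume otherwise.

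*Splitting the input:* Choose $d\ge1$ with $Q^{d+1}\le a<Q^{d+2}$. Then $d\le d_0$. In Lemma 2 we have $p(1/2)>1/4$, so there is $\lambda\le1/2$ with $p(\lambda)=p$, and $p\le\lambda\le2p$. Put $\mu=\lambda Q^{d+1}$. Then

$$Q\le pa/Q\le\mu\le2pa.$$

Cut $\mathbf A$ into at most $Q^2(Q/h)^d+1$ blocks of $h^d$ rows, padding the last with zeros. Write each block as a sum of at most $4Q$ matrices with column weights at most $\mu/2$. Treat $\mathbf B$ symmetrically, with parameters $d',\mu'$. There are at most $\Lambda_\eta$ pairs of pieces. It therefore suffices to multiply one pair with an arbitrarily small inverse-polynomial error probability.

*One trial:* Draw the vector $\kappa$ of Poisson counts for both pieces. Call it *regular* if every count lies between half and twice its mean. Since $\mu,\mu'\ge Q\ge2^{\sqrt{\log n}}$, Chernoff bounds show that $\kappa$ is regular except with probability at most $\eta/4$. If it is not regular, end the trial.

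Otherwise create $N$ pairs of shares. Complete each pair to sizes $a\times c$ and $c\times b$ with fresh i.i.d. rows of density $p$ and columns of density $p'$. Run the algorithm on every completed pair with independent coins.

For every $\kappa$, regular or not, let $\eta(\kappa)$ be the success probability on a completed pair with the distribution given by Lemma 1. By Lemma 2, $\mathbb E\,\eta(\kappa)\ge\eta$, so $\Pr[\eta(\kappa)\ge\eta/2]\ge\eta/2$. With probability at least $\eta/4$, therefore, $\kappa$ is regular and $\eta(\kappa)\ge\eta/2$.

Given such a $\kappa$, the $N$ runs are pairwise independent by Lemma 1. The number of correct outputs has mean $m\ge2R$ and variance at most $m$. By Chebyshev's inequality, it is below $R$ with probability at most $4/m\le1/2$. A trial thus produces $R$ correct outputs with probability at least $\eta/8$.

*Decoding:* Check each output $\mathbf Z$ by Freivalds' test [22], comparing $\mathbf{Zr}$ with $\mathbf X(\mathbf{Yr})$ for $O(\log n)$ uniform vectors $\mathbf r$. A wrong output passes each comparison with probability at most $1/2$. If $R$ outputs of one trial pass, delete their added rows and columns and decode by Observation 1.

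Using $O(\eta^{-1}\log n)$ trials gives the required error probability. Generating, checking and decoding a trial takes expected time $\Lambda_\eta(ab+c+pac+p'bc)$, and its runs take time $NT_0$. ∎

The bounds on individual columns and rows can be removed if the algorithm handles all shapes.

**Corollary 1.** *Fix $q$. Suppose that one algorithm has time $T_0$ and success probability $s^{-o(1)}$, in the sense of Theorem 2, for all parameters with $p,p'\le1/4$, $ab\le640s_{\rm out}$ and $c,\,pac,\,p'bc\le2s_{\rm in}$. Then every pair obeying the bounds $s_{\rm in},s_{\rm out}$ can be multiplied in expected time $s^{o(1)}(T_0+s)$, with error probability at most $1/s$.*

*Proof.* Form the basic instances with $f=s_{\rm in}^2$. Pad each to outer dimensions $4a$ and $4b$. Apply Theorem 2 with $n=32s$, $p=\min\{k,a\}/(4a)$ and $p'=\min\{k',b\}/(4b)$. These parameters are allowed by (2). Finish with Lemma 4. ∎

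### B. A lower bound on the number of workers

In Lemma 2, the secret is a fixed linear function of the shares, unless an entry is dropped. We show that any sharing of this kind needs many workers or much larger shares. The argument follows Katz and Trevisan [23], with their matching argument replaced by the following theorem.

**Park–Pham theorem [24].** *There is an absolute constant $C_0$ with the following property. Let $\mathcal F$ be an increasing family of subsets of a finite set $\mathcal X$, with $\emptyset\notin\mathcal F$ and $\mathcal X\in\mathcal F$. Call a family $\mathcal C$ a cover if every member of $\mathcal F$ contains a member of $\mathcal C$. Suppose that every cover satisfies $\sum_{\mathcal J\in\mathcal C}\rho^{|\mathcal J|}>1/2$. Then a random set containing each element of $\mathcal X$ independently with probability $\min\{1,C_0\rho\log(2|\mathcal X|)\}$ belongs to $\mathcal F$ with probability at least $1/2$.*

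We regard matrices as vectors. Only secrets of weight one are needed.

**Theorem 3.** *Let $\mathbf L_1,\dots,\mathbf L_N$ be fixed $n\times\beta n$ matrices over an extension of $\mathbb F_q$. Suppose that every unit vector $\mathbf e_i\in\mathbb F_q^n$ has random shares $\mathbf y_1,\dots,\mathbf y_N$, each with distribution $\mathcal D(\beta n,1,p)$, such that $\mathbf e_i=\sum_t\mathbf L_t\mathbf y_t$ with probability greater than $1/2$. Then*

$$N\,\log\!\big(2C_0N\beta\log(2N\beta n)\big)\ \ge\ \log(1/p).$$

*Proof.* Let $\mathcal X=[N]\times[\beta n]$ index the columns of the $\mathbf L_t$. Let $\mathcal F_i$ consist of the sets of columns whose span contains $\mathbf e_i$. The combined support $\mathcal S\subseteq\mathcal X$ of the shares of $\mathbf e_i$ belongs to $\mathcal F_i$ with probability greater than $1/2$.

Any $\mathcal J\subseteq\mathcal X$ has at least $|\mathcal J|/N$ elements in a single share. Hence $\Pr[\mathcal J\subseteq\mathcal S]\le p^{|\mathcal J|/N}$. By a union bound, $\mathcal F_i$ satisfies the hypothesis of the Park–Pham theorem with $\rho=p^{1/N}$.

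The random set in that theorem therefore spans at least $n/2$ unit vectors in expectation. Unit vectors are linearly independent, so its expected size is at least $n/2$. Thus

$$C_0\,p^{1/N}\log(2N\beta n)\cdot N\beta n\ge n/2,$$

which rearranges to the claim. ∎

For $p\le n^{-\Omega(1)}$, an enlargement $\beta=n^{o(1)}$ forces $N\to\infty$. A polylogarithmic enlargement forces $N=\Omega(\log n/\log\log n)$. The theorem does not apply to shares with dependent entries, such as those of Lemma 3.

## VI. Conclusion and Future Directions

Over a fixed finite field, with public sparsity bounds and many more workers than colluders, perfect privacy does not change the exponent of sparse matrix multiplication. One round suffices, and the workers may use any algorithm. The same shares show that i.i.d. sparse inputs are as hard as arbitrary ones, up to a subpolynomial factor.

The best number of workers remains open. Theorem 1(a) uses $2^{O(1/\varepsilon)}$ workers for overhead $s^\varepsilon$, and we do not know whether polynomially many in $1/\varepsilon$ suffice. Nor do we know whether shares with dependent entries allow overhead $s^{o(1)}$ with a constant number of workers.
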